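# A complexity dichotomy for multiplayer games on any population structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak selection makes the linear public goods game (PGG) solvable on every network. Here, we determine which other multiplayer games share this property. We consider two-strategy games played in neighborhood groups on undirected, unweighted networks, under pairwise comparison or death-birth updating. Payoffs are rational, efficiently computable, and polynomially bounded in the group size. Assuming $\mathrm{FPT}\ne\#\mathrm W[1]$, the first-order effect of selection on fixation can be computed to any requested number of digits in polynomial time if and only if payoffs are polynomials of bounded degree in the number of cooperators. For degree $D$, the known running time $N^{O(D)}$ has an optimal exponent up to a factor $\log D$, under the exponential time hypothesis. Cooperation itself survives nonlinearity. Under pairwise comparison with average payoffs, every nonconstant, nondecreasing benefit function of the cooperator fraction has a finite critical synergy factor on every connected, non-complete network.

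## Short title

Complexity of multiplayer games on networks

## Teaser

For two standard update rules and under a standard complexity assumption, payoff degree decides which group games are tractable on all networks.

## Introduction

Population structure can allow cooperation to spread where it would otherwise be lost [1]. Predicting when this happens is difficult, because fixation problems on graphs are computationally hard at unrestricted selection strength [2]. Weak selection offers a way forward. For the pairwise donation game, it reduces the problem on any network to the meeting times of two random walks [3], for which fast algorithms are available [4].

Wang and Su [5] carried this approach over to group interactions. They derived the critical synergy factor of the linear public goods game (PGG) on any network, and found numerically that it is positive and finite on all connected, non-complete networks with at most eight nodes. They closed by pointing to other multiplayer games, including nonlinear PGGs, whose complexity they left open.

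Nonlinear benefits are common. One volunteer may suffice, a quorum may be needed, or contributions may reinforce or discount each other [6, 7]. Such games have been studied through closure approximations [8, 9] and through the joint ancestry of several individuals [10, 11]. The general algorithm of McAvoy and Allen [12] handles payoffs of polynomial degree $D$ with $O(N^{D+1})$ linear equations, where $N$ is the population size. For threshold benefits, however, $D$ can be as large as the largest group. These upper bounds do not say which games might admit a better method, such as one for smooth, concave, or only slightly nonlinear benefits.

Here, we classify all two-strategy group games with rational, efficiently computable, polynomially bounded payoffs. The classification holds for pairwise comparison and death-birth updating, with average or accumulated payoffs. Under a standard complexity assumption, bounded degree is necessary as well as sufficient for computing the weak-selection condition to arbitrary precision in polynomial time. We also identify what survives beyond this boundary. Sampling gives additive approximations for all these games. Under pairwise comparison with average payoffs, every nonconstant, nondecreasing benefit of the cooperator fraction can support cooperation on every connected, non-complete network.

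## Results

### Multiplayer games on any population structure

We use the population model of Ref. [5]. A network $\Gamma$ is a connected, undirected, unweighted simple graph with $N\ge3$ nodes. Node $i$ has degree $k_i$. Its group $\mathcal G_i$ consists of $i$ and its neighbors and has size $G_i=k_i+1$. We write $p^{(\nu)}_{il}$ for the $\nu$-step random walk probability, and set $x_i=1$ for a cooperator and $x_i=0$ for a defector.

A *game* $\pi$ specifies the payoffs $\pi_C(n,G)$ and $\pi_D(n,G)$ of a player with $n$ cooperating co-players, for every group size $G\ge2$. It is *admissible* if these payoffs are rational, computable in time polynomial in $G$, and at most $G^{c_0}$ in absolute value for some constant $c_0\ge0$.

Let $\pi_i^j$ be the payoff of $i$ in group $\mathcal G_j$. The actual payoff of $i$ is $f_i=\omega_i\sum_{j\in\mathcal G_i}\pi_i^j$, where $\omega_i=1/G_i$ for average payoffs and $\omega_i=1$ for accumulated payoffs. In each step, a uniformly chosen node $i$ updates by one of two rules.

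- Under pairwise comparison (PC), it picks a uniform neighbor $l$ and copies it with probability $1/(1+e^{-\delta(f_l-f_i)})$.
- Under death-birth (DB), it copies neighbor $l$ with probability proportional to $e^{\delta f_l}$.

This gives four model variants. In each, a uniformly placed cooperator fixes with probability

$$\rho_C=\frac1N+\frac{\delta\,\mathcal S(\Gamma)}{N\sum_i k_i}+O(\delta^2).\tag{1}$$

We say that weak selection favors cooperation when $\mathcal S>0$. The problem $\mathrm{Selection}(\pi)$ asks, given $\Gamma$ and $\ell$, for $\mathcal S(\Gamma)$ to within $2^{-\ell}$. Polynomial time means polynomial in $N+\ell$.

A nonlinear PGG gives each member the benefit $r\,b_G(g)$ when $g$ members cooperate, and charges each cooperator a unit cost. The linear game has $b_G(g)=g/G$. In general,

$$\mathcal S=r\mathcal B-\mathcal C,\qquad 1/r^\star=\mathcal B/\mathcal C,\tag{2}$$

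where $\mathcal C>0$ does not depend on $b$ and is exactly computable in polynomial time (Methods). Computing $1/r^\star$ is therefore equivalent to solving Selection at $r=1$.

### Degree determines tractability

Write $x_S=\prod_{v\in S}x_v$. In a group of size $G$, the payoff has the expansion

$$\pi_i^j=\sum_{S\subseteq\mathcal G_j,\ i\in S}\alpha_{|S|}x_S+\sum_{S\subseteq\mathcal G_j,\ i\notin S}\beta_{|S|}x_S.\tag{3}$$

Here $\alpha_k=\Delta^{k-1}(\pi_C-\pi_D)(0,G)$ and $\beta_k=\Delta^k\pi_D(0,G)$, where $\Delta$ is the forward difference in $n$, and $\alpha_0=\beta_G=0$.

The *degree* $d=d(G)$ is the degree of the polynomial (3). Its *leading coefficient* $\eta(G)$ is $\alpha_d$ if $\alpha_d\ne0$, and $\beta_d$ otherwise. Thus $d(G)$ is bounded exactly when both payoffs are polynomials of bounded degree in $n$, with coefficients that may depend on $G$.

**Theorem 1.** *Fix any of the four model variants.*

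*(a) If $\pi$ is admissible and $d(G)\le D$ for all $G$, where $D\ge1$, then $\mathcal S$ is exactly computable in time $N^{O(D)}$.*

*(b) If $\pi$ is admissible and $d(G)$ is unbounded, then $\mathrm{Selection}(\pi)$ has no polynomial-time algorithm unless $\mathrm{FPT}=\#\mathrm W[1]$.*

*(c) Assume the exponential time hypothesis (ETH). No algorithm, given $D$, solves Selection for the PGG with $b_G(g)=(g/G)^D$ and $r=1$ in time $f(D)(N+\ell)^{o(D/\log D)}$, for any computable $f$.*

Part (a) is due to McAvoy and Allen [12]. Parts (b) and (c) are our main results. The assumption in (b) says that $k$-cliques cannot be counted in time $f(k)N^{O(1)}$. It follows from ETH, which says that 3-SAT requires exponential time.

The proof builds a network in which the ancestral lineages of one group choose random edges of a given bipartite graph. They all remain distinct only when those edges form a matching. The difficulty is that every node organizes a group, and we have no control over the game played in the other groups. We remove their contributions by a high-order finite difference, using only the polynomial bound on payoffs. This is why the theorem applies to each fixed game.

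### Classical nonlinear PGGs

**Corollary 2.** *Fix any of the four model variants.*

*(a) Consider an admissible PGG with $b_G(g)=b(g/G)$. Assuming $\mathrm{FPT}\ne\#\mathrm W[1]$, the value $1/r^\star$ is computable to $\ell$ digits in polynomial time if and only if $b$ agrees with a polynomial on $\mathbb Q\cap[0,1]$.*

*(b) For each fixed game in the following table, computing $1/r^\star$ to $\ell$ digits is $\#\mathrm P$-hard under polynomial-time Turing reductions.*

| Game | $b_G(g)$ | $\lvert\Delta^G b_G(0)\rvert$ |
|---|---|---|
| Threshold $M=M(G)\in\{1,\dots,G\}$, efficiently computable | $\mathbf 1[g\ge M]$ | $\binom{G-1}{M-1}$ |
| Normalized synergy or discounting, rational $w>0$, $w\ne1$ | $\dfrac{1-w^g}{1-w^G}$ | $\dfrac{\lvert w-1\rvert^G}{\lvert1-w^G\rvert}$ |
| Saturation, rational $w>0$ | $\dfrac{(1+w)g}{g+wG}$ | $\dfrac{(1+w)\,G!}{\prod_{i=1}^G(wG+i)}$ |

The first row includes the volunteer's dilemma ($M=1$). The second tends to the linear PGG as $w\to1$, so the case solved in Ref. [5] is an isolated tractable point of that family.

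### Cooperation under nonlinear benefits

Although thresholds are hard to compute to high precision, their existence can be settled for a broad class of benefits, and they can be estimated.

**Theorem 3.** *(a) Consider PC updating with average payoffs and $b_G(g)=b(g/G)$, where $b$ is nondecreasing, $b(0)=0$ and $b(1)=1$. On a complete network, $\mathcal B=0$, so weak selection never favors cooperation. On every other network, it favors cooperation exactly when $r>r^\star$, where*

$$1\le r^\star\le4N^{15}.$$

*(b) For every admissible game and all four variants, a randomized algorithm estimates $\mathcal S$ to within $\varepsilon$, with probability at least $3/4$, in expected time polynomial in $N$ and $1/\varepsilon$. For admissible games as in (a), on non-complete networks, the same holds for estimating $r^\star$ with relative error $\varepsilon$.*

We have not optimized the exponent 15. A polynomial bound is all that the relative approximation needs.

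## Discussion

Under the stated complexity assumptions, Theorem 1 marks the limit of exact weak-selection theory for admissible group games on arbitrary networks. Smoothness, monotonicity and closeness to linearity do not make such a game tractable. Only bounded degree does. Even then, the exponent of the running time must grow almost linearly with the degree.

The obstacle concerns precision. Sampling decides whether cooperation is favored whenever $|\mathcal S|$ is at least inverse polynomial. The hard instances are specially constructed networks with parameters very close to the threshold.

The qualitative advantage of PGGs reported in Ref. [5] is more robust than their solvability. Under PC with average payoffs, the benefit term is a sum of nonnegative contributions from neighboring groups (Eq. (S7)). Cooperation can therefore be supported whenever the groups do not all coincide, for any benefit function covered by Theorem 3(a).

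Our classification does not cover birth-death updating, payoffs that grow exponentially with group size, or the alternative criterion $\rho_C>\rho_D$. Theorem 3(a) is proved only for PC with average payoffs.

## Methods

### The weak-selection coefficient

We use the standard first-order expansion [3, 12, 13]. Run the process in continuous time, with each node updating at rate 2 under PC and rate 1 under DB. At $\delta=0$, both rules give the voter model in which each node copies a uniform neighbor at rate 1.

Let $\mathbf e_v$ be the state whose only cooperator is $v$. For a function $\varphi$ vanishing on both absorbing states, define

$$\langle\varphi\rangle=\sum_v\int_0^\infty\mathbb E_{\mathbf e_v}[\varphi(\mathbf x_t)]\,dt\qquad(\delta=0).$$

Expanding the copying rates shows that $\sum_ik_ix_i$ has drift

$$\delta\sum_{i,l}k_ip_{il}^{(\nu)}(x_i-x_l)f_i+O(\delta^2),$$

where $\nu=1$ for PC and $\nu=2$ for DB. Integrating up to absorption gives Eq. (1), with

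$$\mathcal S=\sum_j\mathcal S_j,\qquad \mathcal S_j=\sum_{i\in\mathcal G_j}\omega_ik_i\sum_lp^{(\nu)}_{il}\big\langle(x_i-x_l)\pi_i^j\big\rangle.\tag{4}$$

Start rate-one coalescing random walks from all nodes. Let $\mathbf x^{t,i}$ be the indicator of the nodes whose walkers have merged with that of $i$ by time $t$. Voter model duality [14] gives

$$\big\langle(x_i-x_l)\varphi\big\rangle=\int_0^\infty\mathbb E\big[\varphi(\mathbf x^{t,i})-\varphi(\mathbf x^{t,l})\big]\,dt.\tag{5}$$

Let $\tau_S$ be the expected time until the walkers from $S$ have all merged, with $\tau_S=0$ for $|S|\le1$. Equation (5) implies

$$\big\langle(x_i-x_l)x_S\big\rangle=\tau_{S\cup\{l\}}-\tau_{S\cup\{i\}},\qquad \big|\big\langle(x_i-x_l)\varphi\big\rangle\big|\le(\max\varphi-\min\varphi)\,\tau_{\{i,l\}}.\tag{6}$$

In particular, $\mathcal C=\sum_{i,l}\omega_iG_ik_ip^{(\nu)}_{il}\tau_{\{i,l\}}>0$. The coalescence times solve

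$$|S|\,\tau_S=1+\sum_{i\in S}\sum_lp_{il}^{(1)}\tau_{(S\setminus\{i\})\cup\{l\}}\qquad(|S|\ge2).$$

For degree at most $D$, only sets with $|S|\le D+1$ are needed. This proves Theorem 1(a).

Our lower bounds also apply to the yes-or-no question of whether cooperation is favored. Charging cooperators an extra rational cost $c$, of either sign, replaces $\mathcal S$ by $\mathcal S-c\,\mathcal C$. Since $|\mathcal S|\le2N^{c_0}\mathcal C$ by Eq. (6), bisection on $c$ recovers $\mathcal S$. In the setting of Theorem 3(a), queries with $r\ge1$ suffice.

### From matchings to lower bounds

Let $\mathcal M_k(H)$ be the number of $k$-edge matchings in a bipartite graph $H$. We use two published results.

- Counting perfect matchings in bipartite graphs is $\#\mathrm P$-hard [15].
- Computing $\mathcal M_k(H)$ is $\#\mathrm W[1]$-hard with parameter $k$. Under ETH, it cannot be done in time $f(k)|H|^{o(k/\log k)}$ for any computable $f$ [16, Theorem 1.2].

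**Proposition 4.** *Fix a model variant and an admissible game. Suppose we are given a bipartite graph $H$ with $m$ vertices on each side, and the payoffs for a group size $G$ with $d=d(G)\ge300+75c_0$. Then $\mathcal M_{d+1}(H)$ can be computed using queries to $\mathrm{Selection}(\pi)$. The running time and query sizes are polynomial in $m+G+|\eta(G)|^{-1/d}$ and in the length of the given payoffs, with an exponent depending only on $c_0$.*

The proof is in Supplementary Note 1.

*Proof of Theorem 1(b).* Given $H$ and $k$, balance the two sides of $H$ with isolated vertices. Find the least $G$ with $d(G)\ge\max(k,300+75c_0)$, and put $J=d(G)+1$. Both $G$ and $\eta(G)$ are computable from $k$ alone.

Adding $t$ isolated edges to $H$ gives a graph with $\sum_i\binom ti\mathcal M_{J-i}(H)$ matchings of size $J$. The values for $t=0,\dots,J$ form a triangular system that determines $\mathcal M_k(H)$. A polynomial-time algorithm for Selection would thus compute $\mathcal M_k(H)$ in time $f(k)|H|^{O(1)}$. ∎

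*Proof of Theorem 1(c).* These games have $c_0=0$. For $G=D\ge300$, we have $d=D$ and $\eta=D!/D^D\ge e^{-D}$. Proposition 4 counts $(D+1)$-matchings with $(m+D)^{O(1)}$ queries of size $(m+D)^{O(1)}$. The ETH bound of Ref. [16] now applies. ∎

*Proof of Corollary 2.* For a PGG with $r=1$, we have $\alpha_k=\Delta^kb_G(0)$ for $2\le k\le G$, and $\beta_k=\Delta^kb_G(0)$ for $k<G$. So $d(G)$ is bounded exactly when the polynomials interpolating $b$ on the grids $\{g/G\}$ have bounded degree.

Suppose that degree is at most $D$. For $G,G'\ge D$, the interpolants for $G$ and $G'$ each agree with the one for $GG'$ at more than $D$ points. They therefore coincide, and $b$ is a polynomial on the rationals. The converse is immediate, so Theorem 1 gives (a).

Each game in the table has $d(G)=G$ and $|\eta(G)|\ge e^{-O(G)}$. Taking $G=m-1$ in Proposition 4 counts perfect matchings, which gives (b). ∎

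---

# Supplementary Information

## Supplementary Note 1: Counting matchings with one group

This note proves Proposition 4. Put $J=d+1$ and $\Lambda=m+G$. The letter $C$ denotes a constant that depends only on $c_0$ and may increase from line to line. We distinguish two cases.

- **Case 1:** $\alpha_d\ne0$. Put $K=d-1$.
- **Case 2:** $\alpha_d=0$, so $\beta_d\ne0$ and $d\le G-1$. Put $K=d$.

In both cases $K\le G-1$.

### 1.1 The networks

Let $H_1,H_2$ be the two sides of $H$. Choose $q\in\{i/(2J+4):1\le i\le J+1\}$ and an integer $s\ge\Lambda^C$ divisible by $m(2J+4)$. We begin with nodes called *sites*. Each site $u$ has a level $\lambda(u)$ and routing probabilities $\theta_{uv}$ to sites of higher level.

| Level | Sites | Routing probabilities |
|---|---|---|
| 0 | active sources $a_1,\dots,a_K$ | $1/m$ to each vertex of $H_1$ |
| 0 | idle sources $\bar a_1,\dots,\bar a_{G-1}$ | $1$ to $o$ |
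| 1 | vertices of $H_1$ | $1/m$ to each neighbor in $H$, the remainder to $o$ |
| 2 | vertices of $H_2$ | $q$ to each of $o_1,o_2$, and $1-2q$ to $o$ |
| 3 | $o_1,o_2$ | $1$ to $o$ |
| 4 | $o$ | none |

Whenever $\theta_{uv}>0$, add $\theta_{uv}s^{5+\lambda(u)}$ *connectors*, each adjacent to exactly $u$ and $v$. Then attach leaves to each site $u$ until its degree is $s^{5+2\lambda(u)}$. Sources need no leaves. Any other site has at most $2s^{5+\lambda(u)}$ connectors, so this is possible. Such a site together with its leaves is called a *star*.

We call $a_g$ and $\bar a_g$ the sources of *slot* $g$. For $\sigma\in\{0,1\}^K$, add a node $h$ with one neighbor in each of the $G-1$ slots. This neighbor is $a_g$ if $g\le K$ and $\sigma_g=1$, and $\bar a_g$ otherwise. We call these sources *attached*.

The resulting networks $\Gamma_\sigma$ are connected and simple. They share a node set of size $N\le s^{14}$, and all have $G_h=G$. For any quantity $F$, define

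$$\nabla F=\sum_\sigma(-1)^{K-|\sigma|}F(\Gamma_\sigma).$$

The isomorphism type of $\Gamma_\sigma$ depends only on $|\sigma|$. Hence evaluating $\nabla\mathcal S$ takes only $K+1$ queries.

### 1.2 Coalescence times

As $s\to\infty$, walkers follow the *fast motion* below, each jumping at rate 1.

- From $h$, a walker moves to a uniform neighbor.
- From a source, it moves to a connector whose far end is chosen by $\theta$.
- From a connector, it moves to either end with equal probability.
- Inside a star, it alternates between the site and the leaves.

Walkers merge only at sites. Eventually each occupied star holds one walker.

After the fast motion has settled, move every walker of level 1 once according to $\theta$, merging walkers that share a star. Then do the same for level 2. This leaves a nonempty occupied set $X_*\subseteq\{o_1,o_2,o\}$. Define $\psi(X_*)$ to be $0$ for a singleton, $4$ for $\{o_1,o\}$ or $\{o_2,o\}$, and $6$ if $X_*$ contains both $o_1$ and $o_2$.

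We group nodes into *types*: each site, the node $h$, the leaves of one site, and the connectors between one pair of sites. Nodes of a type are interchangeable. A starting set $S$ is thus specified by its number of nodes of each type, independently of $s$.

**Lemma S1.** *For $1\le|S|\le J$, there is a function $Y_S$, analytic and bounded by $\Lambda^C$ on $|z|\le\Lambda^{-C}$, such that*

$$Y_S(1/s)=s^{-3}\tau_S,\qquad Y_S(0)=\mathbb E_S[\psi(X_*)].$$

*Proof.* We use the reduction method of perturbation theory [17], keeping track of norms. Singletons are trivial. Take as states the type counts of between 2 and $J$ walkers, and kill the process when one walker remains. All matrix norms are maximum absolute row sums.

Put $z=1/s$. A walker at site $u$ enters an adjacent type with $n$ nodes at rate $n/k_u$, and hits a particular node of that type at rate $1/k_u$. These rates are polynomials in $z$, divided by $1+z^5$ if $u$ is an attached source. All other rates are constant. So the generator $A(z)$ is analytic, with $\|A(z)\|\le\Lambda^C$ for $|z|\le1/2$. Moreover, $A(0)$ generates the fast motion, and $A(1/s)\tau=-\mathbf1$.

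*The fast scale.* The closed classes of $A(0)$ correspond to sets $X$ of at least two stars, with one walker in each. The stationary law on such a class is uniform on its $2^{|X|}$ states.

Let $(\Pi f)(X)$ be the average of $f$ over class $X$. For a function $\phi$ on classes, let $\Xi\phi$ be its expected value at the end of the fast motion, counting zero after killing. Then $\Pi A(0)=0$, $A(0)\Xi=0$ and $\Pi\Xi=I$.

The time for a walker to enter a star has an exponential tail with absolute constants. So does the time for two walkers in one star to merge. The alternation between site and leaves mixes at rate 2. A union bound gives $\|e^{tA(0)}-\Xi\Pi\|\le CJ^2e^{-t/C}$. Hence

$$Z=\int_0^\infty\big(e^{tA(0)}-\Xi\Pi\big)\,dt$$

satisfies $\|Z\|\le\Lambda^C$, $A(0)Z=\Xi\Pi-I$ and $Z\Xi=0$.

*The slow scales.* Let $\lambda(X)\in\{1,2,3\}$ be the lowest level in $X$, and put $E(z)=\operatorname{diag}(z^{-\lambda(X)})$. On class $X$, the generator $A(z)$ differs from $A(0)$ only in that a walker at site $u$ may enter a connector in place of a leaf. The rate is $\theta_{uv}z^{\lambda(u)}$ toward a higher site $v$. It is $\theta_{vu}z^{2\lambda(u)-\lambda(v)}$ toward a lower site $v$, and this exponent is at least $\lambda(u)+1$. Therefore

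$$L(z)=E(z)\Pi A(z)$$

is a polynomial in $z$, of norm at most $\Lambda^C$ for $|z|\le1/2$.

A walker is at its site half of the time, and a walker on a connector crosses it with probability $1/2$. Thus $R=L(0)\Xi$ is given by

$$(R\phi)(X)=\frac14\sum_{\substack{u\in X\\ \lambda(u)=\lambda(X)}}\ \sum_v\theta_{uv}\big[\phi((X\setminus\{u\})\cup\{v\})-\phi(X)\big],\tag{S1}$$

with $\phi=0$ on singletons. The chain generated by $R$ is killed within $3J$ jumps, each occurring at rate at least $1/4$. So $\|R^{-1}\|\le12J$.

*Combining the scales.* Define $M(z)=(I-\Xi\Pi)A(z)+\Xi L(z)$. Then $M(0)=A(0)+\Xi L(0)$, and direct multiplication gives

$$M(0)^{-1}=-Z+\Xi R^{-1}\big(\Pi+L(0)Z\big).$$

This has norm at most $\Lambda^C$. Cauchy's estimate gives $\|M(z)-M(0)\|\le\Lambda^C|z|$ for $|z|\le1/4$. By a Neumann series, $M(z)^{-1}$ is analytic and bounded by $\Lambda^C$ on a disc of radius $\Lambda^{-C}$. Set

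$$Y(z)=-M(z)^{-1}\big[z^3(I-\Xi\Pi)\mathbf1+\Xi\,z^3E(z)\mathbf1\big].$$

This is analytic because $\lambda(X)\le3$. The equation $A(1/s)\tau=-\mathbf1$ implies $Y(1/s)=s^{-3}\tau$.

Finally, $Y(0)=-\Xi R^{-1}\mathbf1_{\{\lambda(X)=3\}}$. This is the expected time that the chain (S1) spends with lowest level 3. That time is $4$ from $\{o_i,o\}$, and $2+4$ from a set containing both $o_1$ and $o_2$. ∎

### 1.3 Removing all other groups

**Lemma S2.** *For $s\ge\Lambda^C$, we have $|\nabla\mathcal S-\nabla\mathcal S_h|\le s^{-K/4}$.*

*Proof.* We couple the walks on all $\Gamma_\sigma$ by generating each step from a draw that does not depend on $\sigma$.

- A source draws a uniform connector and raises a *flag* with probability $1/(s^5+1)$. The step goes to $h$ if the flag is raised and the source is attached. Otherwise it goes to the connector.
- The node $h$ draws a uniform slot, and the step goes to its neighbor in that slot.
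- Any other node draws a uniform neighbor.

Every node makes a fresh draw at each ring of its own rate-one Poisson clock, and any walker there takes the resulting step. Put $t_0=s^4/(2G)$. The number $F$ of flags raised in $[0,t_0]$ is Poisson with mean at most $2Gt_0/s^5=1/s$.

Fix nodes $j\ne h$ and $i$. Generate $l$ by $\nu$ steps from $i$, using $\nu$ extra independent rounds of draws. By Eqs. (4) and (5), the contribution of $(j,i)$ to $\mathcal S$ is $\int_0^\infty\mathbb E[I_\sigma(t)]\,dt$, where

$$I_\sigma(t)=\mathbf1[i\in\mathcal G_j]\,\omega_ik_i\big[\pi_i^j(\mathbf x^{t,i})-\pi_i^j(\mathbf x^{t,l})\big].$$

We have $|I_\sigma(t)|\le2N^{1+c_0}$, and $I_\sigma(t)=0$ once the walkers from $i$ and $l$ have met.

Mark the following slots:

1. the slot of $j$, if $j$ is a source;
2. the slot of $i$, if $i$ is a source or one of its connectors;
3. the slots drawn by $h$ in the extra rounds;
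4. the slot of each source that raises a flag in $[0,t_0]$;
5. the slot drawn at the first ring of $h$ after time 0, and at its first ring after each of these flags.

The marks do not depend on $\sigma$, and there are at most $2F+5$ of them.

Suppose slot $g\le K$ is unmarked. Changing $\sigma_g$ then changes neither $\mathcal G_j$, nor $\omega_ik_i$, nor $l$. It also changes no trajectory on $[0,t_0]$. Indeed, the sources of slot $g$ raise no flag, and after each ring $h$ stays empty until a flag brings a walker back. The terms of $\sum_\sigma(-1)^{K-|\sigma|}I_\sigma(t)$ therefore cancel in pairs for $t\le t_0$.

All $K$ slots can be marked only if $F\ge(K-5)/2$. This event has probability at most $s^{-(K-5)/2}$.

For later times, Lemma S1 bounds every expected pair meeting time by $\Lambda^Cs^3$. By Markov's inequality and the Markov property, two walkers are still apart at time $t$ with probability at most $2^{-\lfloor t/(2\Lambda^Cs^3)\rfloor}$. The integral of this bound over $t>t_0$ is at most $s^{4-K}/2$, once $s$ exceeds a sufficiently large fixed power of $\Lambda$.

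Summing over $i$, $j$ and $\sigma$ gives

$$|\nabla\mathcal S-\nabla\mathcal S_h|\le2^{K+1}N^{3+c_0}s^{4-(K-5)/2}\le s^{-K/4}.$$

The last step uses $N\le s^{14}$, $s\ge2^{16}$ and $K\ge299+75c_0$. ∎

### 1.4 The remaining group counts matchings

Put $e=3$ for average payoffs and $e=8$ for accumulated payoffs.

**Lemma S3.** *There is a function $\Phi_q$, analytic and bounded by $\Lambda^{Cd}$ on $|z|\le\Lambda^{-C}$, with $\Phi_q(1/s)=s^{-e}\nabla\mathcal S_h$. The value $\Phi_q(0)$ is a polynomial in $q$ of degree at most $J$, and its coefficient of $q^J$ is*

$$\eta(G)\,\kappa\,\gamma\,\frac{J!}{m^{2J}}\,\mathcal M_J(H).\tag{S2}$$

*Here $\kappa$ and $\gamma$ are explicit rational numbers independent of $H$, with $|\kappa|\ge1$ and $\gamma\ge1/(3G^2)$.*

*Proof.* Let $c_{i,S}$ be the coefficient of $x_S$ in $\pi_i^h$, and put $W_i=z^{e-3}\omega_ik_i$. Equations (4) and (6) give

$$z^e\mathcal S_h=\sum_{i\in\mathcal G_h}W_i\sum_{S\subseteq\mathcal G_h,\ |S|\le d}c_{i,S}\sum_lp_{il}^{(\nu)}\big[Y_{S\cup\{l\}}(z)-Y_{S\cup\{i\}}(z)\big].\tag{S3}$$

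For a source, $W_i$ is $(1+z^5)/(1+2z^5)$ with average payoffs and $1+z^5$ with accumulated payoffs. Correspondingly, $W_h$ is $1-1/G$ or $(G-1)z^5$. At $z=0$, sources thus have weight 1, and $h$ has weight $W\in\{1-1/G,\,0\}$.

When $l$ is grouped by type, the walk probabilities are also analytic and bounded. Moreover, $|c_{i,S}|\le2^dG^{c_0}$, and there are at most $(G+1)^d$ sets $S$. Lemma S1 now gives the first assertion.

*Dependence on $q$.* For the starting sets in Eq. (S3), $q$ enters $Y(0)$ only when the walkers leave level 2. If $n$ stars of level 2 are occupied at that stage, the conditional expectation of $\psi$ is a polynomial in $q$ of degree at most $n\le J$. If $n=J$, there are no other walkers, and the polynomial is

$$6-4(1-q)^J-2(1-2q)^J-8q^J.$$

Its leading coefficient is $\kappa=-4(-1)^J-2(-2)^J-8$, so $|\kappa|\ge1$.

Let $\chi(S')$ be the probability that the fast motion from $S'$ delivers $J$ walkers to level 1 without an earlier merger. At $z=0$, the extra starting point $l$ is distributed as follows.

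| Starting node $i$ | $\nu=1$ | $\nu=2$ |
|---|---|---|
| a source | a uniform connector of $i$ | $i$ itself or a site chosen by $\theta$, each with probability $1/2$ |
| $h$ | a uniform attached source | a uniform connector of a uniform attached source |

The far ends of the connectors used by walkers from active sources are uniform in $H_1$, and independent of jump times and of mergers at sources. Hence, after averaging over $l$, the $J$ arrival points are independent and uniform on the event defining $\chi$. They are distinct and then move to $J$ distinct vertices of $H_2$ with probability $J!\,\mathcal M_J(H)/m^{2J}$.

We therefore obtain the coefficient of $q^J$ by replacing $Y$ with $\chi$ in Eq. (S3) and multiplying by $\kappa J!\,\mathcal M_J(H)/m^{2J}$. A nonzero term needs $|S|=d$. It also needs $S\cup\{i\}$ to contain no idle source, since otherwise some walker goes to $o$.

*Mergers at one source.* Fix an active source. Label a walker $a$ if it is at that source, $c$ if it is on one of its connectors, and $h$ if it is at $h$ and will jump to that source. The probabilities that two such walkers reach level 1 without first merging satisfy

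$$\chi_{ac}=\tfrac12\chi_{cc}+\tfrac14,\quad \chi_{cc}=\tfrac12\chi_{ac}+\tfrac12,\quad \chi_{ha}=\tfrac12\chi_{hc},\quad \chi_{hc}=\tfrac12\chi_{ac}+\tfrac14\chi_{ha}+\tfrac14.$$

Thus $\chi_{ac}=\chi_{hc}=2/3$ and $\chi_{ha}=1/3$. The three-walker probability $\chi_{hac}$ is likewise an absolute rational constant. Given the destination of the walker at $h$, different sources evolve independently.

Put $S^*=\{h,a_1,\dots,a_K\}$.

*Case 1.* Here $|S^*|=d$. A nonzero term requires $\sigma=(1,\dots,1)$, $S=S^*$ and $i\in S^*$. Its coefficient is $\alpha_d$, and $\chi(S\cup\{i\})=0$.

If $l$ is a connector of an active source, then $\chi(S^*\cup\{l\})$ equals

$$u_0=\frac{\frac29(K-1)+\chi_{hac}}{G-1}.$$

If $l\in H_1$, it equals $K/(3(G-1))$. For the other choices of $l$, it is zero. This proves Eq. (S2), with

$$\gamma=Ku_0\ \ \text{(PC)},\qquad\gamma=\frac{K^2}{6(G-1)}+\frac{WKu_0}{G-1}\ \ \text{(DB)}.\tag{S4}$$

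*Case 2.* Since $\alpha_d=0$, a nonzero term needs $i\notin S$. Here $|S^*|=d+1$, so $\sigma=(1,\dots,1)$, $i\in S^*$ and $S=S^*\setminus\{i\}$. The coefficient is $\beta_d$, and $\chi(S^*)=d/(3(G-1))$.

For $i=a_g$, only a jump from $h$ to $a_g$ distinguishes $S\cup\{l\}$ from $S^*$. The average difference in $\chi$ is $(\chi_{hc}-\chi_{ha})/(G-1)$ under PC and $\frac12(1-\chi_{ha})/(G-1)$ under DB. Both equal $1/(3(G-1))$.

For $i=h$, the average of $\chi(S\cup\{l\})$ is $0$ under PC and $d\chi_{ac}/(G-1)$ under DB. Subtracting $\chi(S^*)$ and summing over $i$ proves Eq. (S2), with

$$\gamma=\frac{d\,\big(1+(-1)^\nu W\big)}{3(G-1)}.\tag{S5}$$

Since $0\le W\le1-1/G$, Eqs. (S4) and (S5) both give $\gamma\ge1/(3G^2)$. ∎

### 1.5 Recovering the count

We recover $\Phi_q(0)$ from networks of polynomial size by Richardson extrapolation. Take $s_0\ge\Lambda^C$ divisible by $m(2J+4)$, and use $s=is_0$ for $i=1,\dots,d$. Query each value of $\mathcal S$ with error at most $(2s_0)^{-K}$. By Lemma S2, we obtain $\Phi_q(1/(is_0))$ with error at most $2s_0^{-K/4}$.

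Every polynomial $P$ of degree less than $d$ satisfies

$$P(0)=\sum_{i=1}^dc_iP\Big(\frac1{is_0}\Big),\qquad c_i=\frac{(-1)^{d-i}i^d}{i!\,(d-i)!},\qquad\sum_i|c_i|\le6^d.\tag{S6}$$

By Cauchy's estimate, $\Phi_q$ differs from its Taylor polynomial of degree $d-1$ by at most $\Lambda^{Cd}s_0^{-d}$ at these points. Applying Eq. (S6) to our estimates therefore gives $\Phi_q(0)$ with error at most $\Lambda^{Cd}s_0^{-d/5}$.

Repeat this for all $J+1$ values of $q$. Their $J$th finite difference, multiplied by $(2J+4)^J/J!$, estimates the coefficient (S2). The error is still at most $\Lambda^{Cd}s_0^{-d/5}$, with a larger $C$.

The known factor multiplying $\mathcal M_J(H)$ in Eq. (S2) has absolute value at least $|\eta(G)|\Lambda^{-Cd}$. For a large enough $C$, choose the least permitted $s_0$ with

$$s_0\ge\Lambda^C\max\big(1,|\eta(G)|^{-5/d}\big).$$

The error in $\mathcal M_J(H)$ is then less than $1/2$, and rounding gives the exact count.

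We have made $(K+1)d(J+1)$ queries, on networks with at most $(ds_0)^{14}$ nodes, each to $O(d\log s_0)$ digits. This proves Proposition 4. ∎

## Supplementary Note 2: Existence and estimation of thresholds

This note proves Theorem 3.

### 2.1 Neutral absorption

Let $\operatorname{cut}(\mathbf x)$ be the number of edges joining different strategies. Under neutral drift, $\sum_ik_ix_i$ is a martingale in $[0,N^2]$. Its quadratic variation grows at expected rate at least $2\operatorname{cut}(\mathbf x)$. The expected absorption time is therefore at most $N^4$ from any state.

The neutral fixation probabilities from the states $\mathbf e_v$ sum to 1, so the same martingale gives $\langle\operatorname{cut}\rangle\le N^4/2$. For PC with average payoffs, $\mathcal C=\langle\operatorname{cut}\rangle$.

### 2.2 The benefit term is positive

Work in the setting of Theorem 3(a), and let $y_j$ be the fraction of cooperators in $\mathcal G_j$. We have

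$$\frac{k_i}{G_i}\sum_lp^{(1)}_{il}(x_i-x_l)=x_i-y_i,\qquad \sum_{i\in\mathcal G_j}(x_i-y_i)=\sum_{i\sim j}(y_j-y_i).$$

Equation (4) then gives

$$\mathcal B=\Big\langle\sum_{\text{edges }\{i,j\}}(y_i-y_j)\big(b(y_i)-b(y_j)\big)\Big\rangle.\tag{S7}$$

Every summand is nonnegative, and all vanish on a complete network. Equation (6) also gives $\mathcal B\le\mathcal C$. It remains to prove $\mathcal B\ge N^{-11}/8$ on non-complete networks.

Let $\operatorname{osc}(\mathbf x)=\max_jb(y_j)-\min_jb(y_j)$. Distinct fractions $y_i,y_j$ differ by at least $N^{-2}$. Summing along a path from a maximizer to a minimizer gives $\mathcal B\ge N^{-2}\langle\operatorname{osc}\rangle$.

For a non-absorbing state $\mathbf x$, let $\mu(\mathbf x)=\langle\mathbf1_{\mathbf x}\rangle$. Each possible flip has rate between $1/N$ and $1$, and the total rate is at most $N$. Hence $\mu(\mathbf e_v)\ge1/N$. Also, $\mu(\mathbf x')\ge N^{-2}\mu(\mathbf x)$ whenever one flip leads from $\mathbf x$ to a non-absorbing state $\mathbf x'$.

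*Star networks.* Let $u$ be the hub and $v$ a leaf. Then $\operatorname{osc}(\mathbf e_v)\ge b(1/2)$ and $\operatorname{osc}(\mathbf e_u+\mathbf e_v)\ge1-b(1/2)$. Thus $\langle\operatorname{osc}\rangle\ge N^{-3}$.

*Other non-complete networks.* Such a network has a node $v$ with $k_v\ge2$ and a node $v'\notin\mathcal G_v$. Starting from $\mathbf e_{v'}$, the value $b(y_v)$ begins at 0 and ends at 1 with probability $k_{v'}/\sum_ik_i\ge N^{-2}$. Counting its expected upward jumps gives

$$\sum_{(\mathbf x,u)}\mu(\mathbf x)\zeta(\mathbf x)\ge N^{-2},\qquad\zeta(\mathbf x)=b(y_v+1/G_v)-b(y_v).\tag{S8}$$

The sum runs over pairs in which $u\in\mathcal G_v$ is a defector with a cooperating neighbor.

For each pair, we find two states reachable from $\mathbf x$ in at most three flips. Their values of $b(y_v)$ will differ by $\zeta(\mathbf x)$, while another group has the same benefit in both.

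If some group does not contain $u$, take $\mathbf x$ and $\mathbf x+\mathbf e_u$. Otherwise $u$ is adjacent to all other nodes, so $u\ne v$. Choose a neighbor $w\ne u$ of $v$, and use $\mathcal G_{v'}$ as the unchanged group.

- If $x_v=0$, take $\mathbf x$ and $\mathbf x+\mathbf e_v$. When $x_w=1$, let $v$ copy $w$. When $x_w=0$, let $u$ flip, then $v$ copy $u$, then $u$ copy $w$.
- If $x_v=1$, take $\mathbf x+\mathbf e_u$ and $\mathbf x+\mathbf e_u-\mathbf e_v$. When $x_w=0$, let $u$ flip and then $v$ copy $w$. When $x_w=1$, let $v$ copy $u$ and then $u$ copy $w$.

One of the two states has oscillation at least $\zeta(\mathbf x)/2$. If $\zeta(\mathbf x)>0$, that state is non-absorbing and has weight at least $N^{-6}\mu(\mathbf x)$. Any given state is selected by at most $4N$ pairs. Equation (S8) therefore gives $\langle\operatorname{osc}\rangle\ge N^{-9}/8$.

In both cases $\mathcal B\ge N^{-11}/8$. Together with $\mathcal B\le\mathcal C\le N^4/2$, this proves Theorem 3(a). ∎

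### 2.3 Estimation by neutral simulation

As in Ref. [18], we combine simulation with a polynomial absorption bound. By Eq. (4), $\mathcal S=\langle\varphi\rangle$ for an efficiently computable function with $|\varphi|\le N^{3+c_0}$.

Start from a uniformly placed cooperator. Repeatedly let a uniform node copy a uniform neighbor, and sum $\varphi$ over all steps before absorption. Each step represents mean time $1/N$, so this sum has expectation $\mathcal S$.

The number of steps has mean at most $N^5$ from every state. By the Markov property, its second moment is at most $2N^{10}$. The estimator thus has polynomially bounded variance, and Chebyshev's inequality gives the additive approximation.

In the setting of Theorem 3(a), estimate $\mathcal B$ to within $\varepsilon N^{-11}/16$, where $0<\varepsilon\le1$, and compute $\mathcal C$ exactly. The resulting estimate of $r^\star=\mathcal C/\mathcal B$ has relative error at most $\varepsilon$. This proves Theorem 3(b). ∎
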